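# Low-Rank Descent Without Learning the Subspace: Near-Optimal Directional Complexity Under a Probed Curvature Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank gradient methods save directional derivatives by working in a few active directions, but those directions must first be supplied or learned. We show that this step can be skipped when a curvature bound can be probed. Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and smooth with respect to a fixed, unknown matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A query returns one directional derivative of $f$ or one number $u^\top Bv$. For a quadratic with Hessian $B$, the latter is a difference of two directional derivatives. We prove that, for every spectrum, the randomized query complexity of reaching a small inverse-polynomial accuracy is $\sum_i\min\{i,\sqrt{\lambda_i/\mu}\}$ up to polylogarithmic factors. The algorithm knows neither the eigenvectors nor the eigenvalues. In particular, $r$ outlying eigenvalues over a bulk with condition number $\kappa$ cost $\tilde{\mathcal O}(r^2+d\sqrt\kappa)$ queries, with no $rd$ term.**

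## I. Introduction

The curvature of many training objectives is concentrated in a few directions [3]. Adaptive Low-Rank Gradient Descent (AdaLRGD) [1] exploits this by descending along the first $1,2,4,\dots$ vectors of an orthonormal basis. Its guarantee needs a good basis and the residual errors of that basis, and [1] leaves both as challenges. Its predecessor LRGD [2] finds $r$ active directions from $r$ full gradients, at a cost of $rd$ directional derivatives.

Two questions follow. How much can a given spectrum save? How much of that saving is lost when the eigenvectors are unknown?

**Problem setup.** Write $\|v\|_B^2=v^\top Bv$. We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ that satisfies

$$\frac\mu2\|v\|^2\le f(\theta+v)-f(\theta)-\langle\nabla f(\theta),v\rangle\le\frac12\|v\|_B^2\qquad\text{for all }\theta,v. \tag{1}$$

Its minimizer is $\theta^*$ and its minimum is $f^*$. The algorithm knows $\mu>0$ but not $B$. A *query* is either a directional derivative $\langle\nabla f(\theta),u\rangle$ or a *probe* $u^\top Bv$, and each costs one unit.

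Probes are an addition to the model of [1]. They are available in several standard cases.

- For a quadratic with Hessian $B$, a probe equals $\langle\nabla f(v)-\nabla f(0),u\rangle$. This covers the worked example of [1].
- The ridge-regularized squared hinge loss is quadratic near the origin, where its curvature is largest. Given a bound on the feature norms, a probe again takes two directional derivatives.
- For ridge-regularized logistic regression, (1) holds with $B=\nabla^2f(0)$. A probe is then a second directional derivative at the origin.

We show that the complexity in this model is governed by

$$N:=\sum_{i=1}^d\min\Big\{i,\sqrt{\lambda_i/\mu}\Big\}. \tag{2}$$

Our method, *Implicit Low-Rank Gradient Descent* (ImpLRGD), uses $\tilde{\mathcal O}(N)$ queries. At high accuracy every method needs $\tilde\Omega(N)$ queries, even if it is given $B$. Unknown eigenvectors therefore cost only logarithmic factors.

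**Related work.** Accelerated random search takes $\tilde{\mathcal O}(d\sqrt{\lambda_1/\mu})$ queries [4]. Accelerated coordinate descent takes $\tilde{\mathcal O}(\sum_i\sqrt{\lambda_i/\mu})$ if the eigenbasis is known [5]. The closest upper bound is that of Yue et al. [6], who give this rate for quadratics without the eigenbasis. For convex functions with Lipschitz Hessians, their bound has an additional term $d\epsilon^{-2/7}$. All these bounds grow polynomially with $\lambda_1$, whereas (2) does not.

Spectral preconditioning [7] removes large eigenvalues by estimating their eigenvectors. Dual random projection [8] recovers a solution from a random subspace when the loss is nearly low-rank and the rest of the objective is a known ridge penalty. Here the remaining curvature is unknown and may vary with $\theta$.

For function-value queries, Dorn et al. [9] prove a lower bound $\Omega(d\min\{d,\sqrt\kappa\})$ at condition number $\kappa$ and high accuracy. Our lower bound is a counterpart of theirs for our oracle, and its proof follows the Wishart eigenvalue reduction of [10]. Our main contribution is the upper bound.

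The algorithm draws on Gaussian-weighted centroids [11], the coupling of descent with online learning [12], dyadic features for tracking [13], tree aggregation [14], deflation [15], fractional momentum [16], and randomized telescoping [17].

## II. ImpLRGD Algorithm

We scale $f$ so that $\mu=1$ and compute $L=\operatorname{tr}B$ with $d$ probes. The method runs in stages. A stage receives a rank $r\ge\sqrt d$ and a point $\bar\theta$ with $f(\bar\theta)-f^*\le\Delta$, and tries to halve this bound. Replacing $f$ by $\theta\mapsto f(\bar\theta+\sqrt\Delta\,\theta)/\Delta$ preserves (1), so we describe a stage with $\bar\theta=0$ and $\Delta=1$.

A stage runs a cutting-plane method on sketched gradients $S^\top g$, where $S$ is a Gaussian matrix. A center $w$ of that method stands for the point $Sw$, which is usually too far from $\theta^*$ to be a useful query. We instead maintain a point $z$ that should have nearly the same inner product with the next gradient. One query checks this. If the check passes, we make a cut. Otherwise an online learner improves $z$.

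The parameters $\ell,T,n,\eta,\alpha$ used below are set in Section II-A.

**Deflation.** Let $q=\min\{100r,d\}$, let $Z\in\mathbb R^{d\times q}$ be standard Gaussian, and put

$$\Pi=Z(Z^\top BZ)^{-1}Z^\top B,\qquad A=B(\mathbf I-\Pi)=(\mathbf I-\Pi)^\top B(\mathbf I-\Pi).$$

The *deflated part* of a gradient $g$ is $b=(\mathbf I-\Pi)^\top g$. It lies in $\operatorname{range}A=(\operatorname{range}Z)^\perp$.

Once $Z^\top BZ$ is stored, $q$ queries give $\Pi x$ for any explicit $x$. Likewise, $q$ queries give the coefficients $c$ in $b=g-BZc$. Each inner product of $b-Ax$ with an explicit vector then costs at most two queries.

**Sketches.** Let $\operatorname{sk}_m(v)=\frac1m\sum_{i=1}^m\langle\xi_i,v\rangle\xi_i$, with fresh uniform sign vectors $\xi_i$. For every unit vector $e$,

$$\mathbb E\operatorname{sk}_m(v)=v,\qquad \operatorname{Var}\langle e,\operatorname{sk}_m(v)\rangle\le3\|v\|^2/m. \tag{3}$$

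**Two subroutines.** Define coefficients $\psi_t$ by

$$\psi(\zeta)=\sum_{t\ge1}\psi_t\zeta^t=\alpha\zeta(1-\zeta)^{-2+1/\ell}.$$

Given $b$, consider the following iteration, in which each residual is sketched once:

$$x_t=\sum_{i<t}\psi_{t-i}\operatorname{sk}_{\ell r}(\rho_i),\qquad\rho_t=b-Ax_t. \tag{4}$$

Each subroutine draws its random times first and runs (4) only as far as needed.

- $\mathrm{Direction}(b)$ draws $\zeta$ uniformly from $[0,1]$. If $\zeta>1-\sqrt\alpha/2$, it returns $0$. Otherwise it returns $x_\tau$, where $\mathbb P(\tau=t\mid\zeta)=(1-\zeta)\zeta^t$.
- $\mathrm{Estimate}(b)$ sets $J=\lceil\log_2r\rceil$ and draws $t_j$ uniformly from $\{0,\dots,2^j-1\}$ for $0\le j\le J$. For each $1\le j\le J$, with probability $2^{-j}$ it returns $2^jA(x_{t_j}-x_{t_{j-1}})$, left unevaluated. With the remaining probability $2^{-J}$, it reads $\rho_{t_J}$ in full and returns $2^J\rho_{t_J}$.

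Any sum of outputs of Estimate has the form $Av+v'$ with $v,v'$ explicit. A sketch of size $m$ of such a sum costs $m+q$ queries, however many terms it contains.

Below, $I$ ranges over the dyadic subintervals of $\{0,\dots,T-1\}$. We write $\mathcal P(s)$ for the partition of $\{0,\dots,s-1\}$ into maximal dyadic intervals, and $\gamma=\mathcal N(0,\mathbf I_n/r)$.

**Algorithm 1** One stage of ImpLRGD

Draw $Z$, and draw $S\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/n)$ entries. Probe $Z^\top BZ$ and $S^\top BZ$. Set $\theta_0=0$ and $K_0=\mathbb R^n$. For $s=0,\dots,T-1$:

1. Let $w_s$ be the mean of $\gamma$ conditioned on $K_s$.
2. Set $y_s=-\eta\sum_{I\in\mathcal P(s)}\log_2(T/|I|)\,\hat H_I$ and $z_s=(\mathbf I-\Pi)y_s+\Pi Sw_s$.
3. Find $p_s\in[\theta_s,z_s]$ by line search. Let $g_s=\nabla f(p_s)$, with deflated part $b_s$. These vectors are accessed only through queries.
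4. Let $u_s=\mathrm{Direction}(b_s)$ and $\theta_{s+1}=p_s-\dfrac{\langle b_s,u_s\rangle}{\|u_s\|_A^2}(\mathbf I-\Pi)u_s$, with $0/0=0$.
5. Read $a_s=S^\top g_s$.
   - If $\langle g_s,z_s\rangle-\langle a_s,w_s\rangle\le1/8$, the round is a *cut*. Set $K_{s+1}=\{w\in K_s:\langle a_s,w-w_s\rangle\le0\}$ and $h_s=0$.
   - Otherwise it is a *mistake*. Set $K_{s+1}=K_s$ and $h_s=\mathrm{Estimate}(b_s)$.
6. For each $I$ ending at $s$, set $\hat H_I=\operatorname{sk}_{|I|r}(H_I)$, where $H_I=\sum_{i\in I}h_i$.

Return $\theta_T$.

### A. Determining the parameters of ImpLRGD

Throughout, $c$ and $C$ denote positive universal constants.

*1) Sizes and stepsizes:* Given an accuracy $\epsilon$ and a failure probability $\delta$, let $\ell=\lceil C_0\ln(2dL/(\epsilon\delta))\rceil$ for a large universal $C_0$. Let $T$ be the power of two in $[\ell^{13}r,2\ell^{13}r)$, and set

$$n=100T,\qquad\eta=\ell^2/r,\qquad\alpha=(\ell^2r)^{-2}.$$

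A stage that reaches $CT^2$ queries stops and returns its current $\theta_s$.

*2) Line search:* Let $\varphi(t)=f(\theta_s+t(z_s-\theta_s))$. Bisect $[0,1]$, keeping the right half exactly when $\varphi'\le0$ at the midpoint. Stop when the length is at most $1/(8L(1+\|z_s-\theta_s\|)^2)$. The left endpoint defines $p_s$.

*3) Rank:* Let $\theta_{\rm in}$ be the initial point and read $G=\|\nabla f(\theta_{\rm in})\|$. Start with $r=\lceil\sqrt d\rceil$. For each $i=1,\dots,\ell$, run $\ell$ consecutive stages with $\Delta=2^{-i}G^2$. Accept the resulting $\theta$ if $\|\nabla f(\theta)\|^2\le\epsilon G^2/L$. Otherwise double $r$ and repeat.

## III. Main Results

**Theorem 1.** *Let $f$ satisfy (1), and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, ImpLRGD returns $\theta$ with*

$$f(\theta)-f^*\le\epsilon\,\big(f(\theta_{\rm in})-f^*\big)$$

*after at most*

$$CN\ln^{28}\frac{2d\lambda_1}{\mu\epsilon\delta}$$

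*directional derivatives and probes. Its only inputs are $\theta_{\rm in},\mu,\epsilon,\delta$.*

**Theorem 2.** *Fix any $\lambda_1\ge\dots\ge\lambda_d\ge\mu$ and $0<\epsilon\le(2d)^{-C}$, and let $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be known. Suppose a randomized algorithm makes at most $Q$ queries and, for every quadratic satisfying (1), reaches the accuracy of Theorem 1 with probability at least $2/3$. Then*

$$Q\ge cN/\ln^4(2d).$$

These theorems count queries only. We do not charge for arithmetic, including the exact centroids, and the logarithmic exponent is far from practical. Theorem 1 also needs one fixed matrix $B$ with exact probes. We do not prove it for functions whose Hessians obey only pointwise eigenvalue bounds.

### A. Intuitive examples

**Example 1 (outliers).** If $\lambda_{r+1}\le\kappa\mu$, then

$$N\le r^2+d\sqrt\kappa.$$

This is the order of $N$ when $\lambda_r\ge r^2\mu$, the remaining eigenvalues equal $\kappa\mu$, and $\kappa\le d^2$. Thus up to $\sqrt d$ outliers cost only logarithmic factors, and for bounded $\kappa$ the exponent $1/2$ cannot be raised. With $r=\sqrt d$ and bounded $\kappa$, the whole optimization takes $\tilde{\mathcal O}(d)$ queries. Forming an active subspace from $r$ gradients takes $d^{3/2}$.

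**Example 2 (power law).** Let $\lambda_i=\mu(1+\kappa i^{-p})$, with $p>2$ fixed and $1\le\kappa\le d^{p+2}$. Then

$$N\asymp d+\kappa^{2/(p+2)},\qquad\text{while}\qquad\sum_i\sqrt{\lambda_i/\mu}\asymp d+\sqrt\kappa.$$

For large $\kappa$ this is a polynomial improvement on the rate of [5], [6], already for quadratics.

## IV. Proof of Main Results

We use four standard facts.

- **(F1)** For $m\le n$, the singular values of a standard Gaussian $n\times m$ matrix lie in $\sqrt n\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$. Also, $\mathbb E\|MZ\|\le\|M\|_F+\sqrt q\|M\|$ for a fixed matrix $M$ [18].
- **(F2)** A halfspace whose boundary passes through the mean of a log-concave density has probability between $1/e$ and $1-1/e$ [19].
- **(F3)** Let $\gamma'$ be $\gamma$ conditioned on a convex set. The means of $\gamma'$ and of any probability measure $\nu$ are at squared distance at most $(2/r)\,\mathrm{KL}(\nu\|\gamma')$. This follows from the transport inequality for strongly log-concave measures [20].
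- **(F4)** The $\gamma$-measure of an intersection of symmetric slabs is at least the product of their measures [21]. By Jensen's inequality, a symmetric set $M$ also satisfies $\gamma(w+M)\ge e^{-r\|w\|^2/2}\gamma(M)$.

### A. Proof of Theorem 1

Consider the first rank tried with $r\ge\sqrt{2N}$. Since $d\le N\le d^2$, we have $r\le2\sqrt{2N}$ and $1+\log_2T\le\ell$. If $r<d$, then

$$\sqrt{\lambda_{r+1}}\le r,\qquad\sum_{i>r}\sqrt{\lambda_i}\le r^2. \tag{5}$$

Indeed, if the first inequality failed, the first $r$ terms of (2) would sum to $r(r+1)/2>N$. Hence the terms of (2) with $i>r$ equal $\sqrt{\lambda_i}$, which gives the second.

We show that a stage at this rank succeeds with probability at least $0.9$. We first ignore its query limit.

**Lemma 1.** *With probability at least $0.99$, the nonzero eigenvalues of $A$ lie in $[1,Cr^2]$ and $\operatorname{tr}A^{1/2}\le Cr^2$.*

Fix such a $Z$. For $b\in\operatorname{range}A$, define $\Phi(b)=b^\top A^{-1/2}b$, with the inverse taken on that range.

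**Lemma 2.** *Each subroutine uses at most $C\ell^2r$ queries in expectation. The outputs $u=\mathrm{Direction}(b)$ and $h=\mathrm{Estimate}(b)$ satisfy*

$$\mathbb E\frac{\langle b,u\rangle^2}{\|u\|_A^2}\ge\frac{c\,\Phi(b)}{\ell^4r},\qquad\mathbb Eh=b,\qquad\mathbb E\|h\|^2\le C\ell^5r\,\Phi(b).$$

**Descent.** Condition (1) implies that $\nabla f$ is $L$-Lipschitz and that $\|\nabla f\|_{B^{-1}}^2\le2(f-f^*)$. The line search gives

$$f(p_s)\le f(\theta_s),\qquad\langle g_s,z_s-p_s\rangle\ge-1/8. \tag{6}$$

To see this, let $[t_-,t_+]$ be its final interval. Either $t_-=0$ or $\varphi'(t_-)\le0$, which proves the first claim. The inner product in (6) equals $(1-t_-)\varphi'(t_-)$. If $t_+<1$, the second claim follows from $\varphi'(t_+)>0$ and the Lipschitz bound. If $t_+=1$, it follows from $\varphi'(t_-)\ge\varphi'(0)\ge-\sqrt{2L}\|z_s-\theta_s\|$.

By (1), Step 4 lowers $f$ by at least $\langle b_s,u_s\rangle^2/(2\|u_s\|_A^2)$. So $f(\theta_s)$ never increases, and these decreases sum to at most $1$. Lemma 2 then yields

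$$\mathbb E\sum_s\Phi(b_s)\le C\ell^4r,\qquad\mathbb E\sum_s\|h_s\|^2\le C\ell^9r^2,\qquad\mathbb E\sum_s\|b_s\|^2\le C\ell^4r^2. \tag{7}$$

The last bound uses $\|b\|^2\le\|A\|^{1/2}\Phi(b)$.

**The sketch preserves the observed gradients.** Let $\mathcal W$ be the span of the columns of $BZ$ and all the $g_s$. It contains every $b_s$ and has dimension at most $q+T\le2T$.

The stage depends on $S$ only through $S^\top BZ$ and the vectors $S^\top g_s$, because $\Pi S=Z(Z^\top BZ)^{-1}(S^\top BZ)^\top$. Fix all other randomness, and orthonormalize the generators of $\mathcal W$ in order of appearance. Each resulting vector $e_i$ is determined by $S^\top e_1,\dots,S^\top e_{i-1}$. The vectors $S^\top e_i$ are therefore independent $\mathcal N(0,\mathbf I/n)$. Pad them with independent vectors to $2T$ columns and apply (F1). Writing $P_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$, we get

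$$\mathbb E\|P_{\mathcal W}S\|^2\le C, \tag{8}$$

and, with probability at least $0.99$,

$$\tfrac12\|v\|\le\|S^\top v\|\le2\|v\|\qquad\text{for all }v\in\mathcal W. \tag{9}$$

**Lemma 3.** *The expected number of mistakes is at most $CT/\ell$.*

By Markov's inequality, with probability at least $0.97$ the following hold together: (9) is true, at least $T/2$ rounds are cuts, and $\sum_s\|b_s\|^2\le C\ell^4r^2$. We work on this event.

**Counting cuts.** Suppose that $f(p_s)-f^*>1/2$ for every $s$. By (9), there is $w^*$ with $P_{\mathcal W}Sw^*=P_{\mathcal W}\theta^*$ and $\|w^*\|^2\le4\|\theta^*\|^2\le8$. In a cut round, the test in Step 5, (6) and convexity give

$$\langle a_s,w_s-w^*\rangle\ge\langle g_s,z_s-\theta^*\rangle-\tfrac18\ge\langle g_s,p_s-\theta^*\rangle-\tfrac14>\tfrac14. \tag{10}$$

In particular $a_s\ne0$, so (F2) gives $\gamma(K_T)\le(1-1/e)^{T/2}$.

For a lower bound on $\gamma(K_T)$, recall that $e_1,\dots,e_q$ is an orthonormal basis of $\operatorname{range}(BZ)$. Let $M$ be the set of $v\in\mathbb R^n$ such that

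$$|\langle S^\top b_s,v\rangle|\le\frac18\quad(s<T),\qquad|\langle S^\top e_i,v\rangle|\le\frac1{8\sqrt{2Lq}}\quad(i\le q).$$

The vector $g_s-b_s=\Pi^\top g_s$ lies in $\operatorname{range}(BZ)$. Its norm is at most $\sqrt{2L}$, because $\Pi^\top$ is an orthogonal projection in the $B^{-1}$ inner product. Thus $|\langle a_s,v\rangle|\le1/4$ on $M$, and (10) shows that $w^*+M\subseteq K_T$.

A standard normal $\xi$ satisfies both $\mathbb P(|\xi|\le x)\ge e^{-C/x^2}$ and $\mathbb P(|\xi|\le x)\ge c\min\{1,x\}$. Apply the first bound to the first family of slabs and the second bound to the second family. By (F4) and (9),

$$\gamma(K_T)\ge\exp\Big(-4r-\frac Cr\sum_s\|b_s\|^2-Cq\ell\Big)\ge e^{-C\ell^4r}.$$

This contradicts the upper bound, since $T\ge\ell^{13}r$. Hence some $p_s$ has gap at most $1/2$, and so does $\theta_T$.

**Total oracle complexity.** The costs within a stage are as follows.

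- Initialization takes $q^2+nq$ queries.
- Reading the $a_s$ and testing takes $T(n+1)$.
- Step 6 takes $\mathcal O(\ell Tr)$ in total.
- The subroutines and projections take $\mathcal O(\ell^2Tr)$ in expectation.
- Each line search takes $\mathcal O(\ell)$ in expectation. Indeed, $\|\Pi\|\le\sqrt L$, and (F2) and (F3) give $\|w_s\|^2\le2T/r$. With (3) and (7), this bounds $\mathbb E\|z_s-\theta_s\|^2$ by a fixed polynomial in $d,L,T$.

The expected total is $\mathcal O(T^2)$, so a limit of $CT^2$ is reached with probability at most $0.01$. Counting also the failure probability of Lemma 1, the stage succeeds with probability at least $0.9$.

A failed stage does not increase $f$. All $\ell$ halvings therefore succeed except with probability $\ell\,10^{-\ell}\le\delta$. The final gap is then at most $2^{-\ell-1}G^2\le\epsilon G^2/(2L^2)$, so the acceptance test passes. Conversely, a point accepted at any rank satisfies

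$$f(\theta)-f^*\le\epsilon G^2/(2L)\le\epsilon\,(f(\theta_{\rm in})-f^*).$$

Rank $r$ costs $\mathcal O(\ell^2T^2)=\mathcal O(\ell^{28}r^2)$ queries. Summing over the doubled ranks gives $\mathcal O(\ell^{28}N)$. ∎

### B. Proof of Lemma 1

If $q=d$, then $A=0$ and there is nothing to prove. Otherwise we use

$$x^\top Ax=\min_v\|x-Zv\|_B^2.$$

Since $B\succeq\mathbf I$, this shows that $A\succeq\mathbf I$ on $(\operatorname{range}Z)^\perp$. It also shows that $A\preceq B$.

Let $P$ project onto the top $r$ eigenvectors of $B$, and let $M=B^{1/2}(\mathbf I-P)$. By (5), $\|M\|\le r$ and $\|M\|_F^2\le r^3$. By (F1) and Markov's inequality, with probability at least $0.99$ the $r$-th singular value of $PZ$ is at least $5\sqrt r$ and $\|MZ\|\le Cr^{3/2}$.

Choose $v$ with $PZv=Px$ and $\|v\|\le\|x\|/(5\sqrt r)$. Then

$$\|x-Zv\|_B=\|M(x-Zv)\|\le Cr\|x\|,$$

so $\|A\|\le Cr^2$. Finally, $A\preceq B$ and (5) give $\operatorname{tr}A^{1/2}\le r\cdot Cr+r^2$. ∎

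### C. Proof of Lemma 2

Assume $b\neq0$, as the other case is trivial. Let $\nu_t=\operatorname{sk}_{\ell r}(\rho_t)-\rho_t$. These are martingale differences. By (3), their conditional variance in any unit direction is at most $3\|\rho_t\|^2/(\ell r)$.

**Transfer functions.** Fix a unit eigenvector of $A$ with eigenvalue $a>0$. Let $b_a$ be the coordinate of $b$ along it, and put $\omega_a=\sqrt{\alpha a}$. Sums over $a$ count multiplicity. Lemma 1 and $\ln r\le\ell$ give

$$\sqrt\alpha\le\omega_a\le C/\ell^2,\qquad\omega_a^{1/\ell}\ge c,\qquad\sum_a\omega_a\le Cr/\ell^2. \tag{11}$$

In this coordinate, the generating functions of the sequences in (4) satisfy

$$\rho=R_ab_a-F_a\nu,\qquad x=\frac{F_a}a\Big(\frac{b_a}{1-\zeta}+\nu\Big), \tag{12}$$

where

$$F_a=\frac{a\psi}{1+a\psi},\qquad R_a=\frac1{(1-\zeta)(1+a\psi)}.$$

We claim that on the open unit disk,

$$|1+a\psi|\ge(c/\ell)\max\{1,a|\psi|\}. \tag{13}$$

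This is clear if $a|\psi|\le1/2$. Otherwise, $|\psi|\le2\alpha|1-\zeta|^{-2}$ forces $|1-\zeta|\le2\omega_a\le C/\ell^2$, so $|\arg\zeta|\le\pi/(4\ell)$. Since $|\arg(1-\zeta)|\le\pi/2$,

$$|\arg\psi|\le\Big(2-\frac1\ell\Big)\frac\pi2+\frac\pi{4\ell}=\pi-\frac\pi{4\ell}.$$

This implies (13).

Consequently $F_a$ and $R_a$ are bounded and analytic on the disk. At $\zeta=e^{i\omega}$ with $0<|\omega|\le\pi$, (11) and (13) give

$$|F_a|\le C\ell\min\{1,\omega_a^2/\omega^2\},\qquad|R_a|\le C\ell\min\{1/\omega_a,1/|\omega|\}.$$

For $|\omega|\le\omega_a$, the second bound uses $|R_a|\le C\ell|\omega|^{1-1/\ell}/\omega_a^2$. Write $\|\cdot\|_2^2$ for the sum of squared Taylor coefficients. Parseval's identity yields

$$\|F_a\|_2^2\le C\ell^2\omega_a,\qquad\|(1-\zeta)F_a\|_2^2\le C\ell^2\omega_a^3,\qquad\|R_a\|_2^2\le C\ell^2/\omega_a. \tag{14}$$

**Residual energy.** Let $\mathcal E_m=\sum_{t\le m}\mathbb E\|\rho_t\|^2$, which is finite. By (12) and the orthogonality of martingale differences,

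$$\mathcal E_m\le\sum_a\|R_a\|_2^2b_a^2+\frac{3\mathcal E_m}{\ell r}\sum_a\|F_a\|_2^2\le\frac{C\ell^2}{\sqrt\alpha}\Phi(b)+\frac C\ell\mathcal E_m.$$

Since $\ell$ is large, it follows that

$$\mathcal E:=\sum_{t\ge0}\mathbb E\|\rho_t\|^2\le C\ell^2\alpha^{-1/2}\Phi(b)=C\ell^4r\,\Phi(b). \tag{15}$$

**Estimate.** We have $A(x_{t_j}-x_{t_{j-1}})=\rho_{t_{j-1}}-\rho_{t_j}$. The mean of $h$ therefore telescopes to $\rho_{t_0}=b$. Also $\mathbb E\|\rho_{t_j}\|^2\le2^{-j}\mathcal E$, so

$$\mathbb E\|h\|^2\le(6J+1)\mathcal E\le C\ell^5r\,\Phi(b).$$

**Direction.** By (12),

$$\mathbb E\langle b,u\rangle=\sum_a\frac{b_a^2}a\int_0^{1-\sqrt\alpha/2}F_a(\zeta)\,d\zeta.$$

The integrand is nonnegative. By (11), it is at least $c$ when $\omega_a/2\le1-\zeta\le\omega_a$. Hence $\mathbb E\langle b,u\rangle\ge c\sqrt\alpha\,\Phi(b)$.

A time $t\ge1$ is selected with probability at most $\int_0^1(1-\zeta)\zeta^t\,d\zeta\le t^{-2}$. Hardy's inequality, followed by (12), gives

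$$\mathbb E\|u\|_A^2\le4\sum_{t\ge1}\mathbb E\|x_t-x_{t-1}\|_A^2\le4\sum_a\frac1a\Big(\|F_a\|_2^2b_a^2+\|(1-\zeta)F_a\|_2^2\frac{3\mathcal E}{\ell r}\Big).$$

By (11), (14) and (15), this is at most $C\ell^2\sqrt\alpha\,\Phi(b)+C\alpha\mathcal E\le C\ell^2\sqrt\alpha\,\Phi(b)$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\frac{\langle b,u\rangle^2}{\|u\|_A^2}\ge\frac{(\mathbb E\langle b,u\rangle)^2}{\mathbb E\|u\|_A^2}\ge\frac{c\,\Phi(b)}{\ell^4r}.$$

**Cost.** A step of (4) costs $\mathcal O(\ell r)$ queries, and each subroutine takes $\mathcal O(\ell)$ steps in expectation. The full read in Estimate has expected cost $\mathcal O(d/r)=\mathcal O(r)$. ∎

### D. Proof of Lemma 3

Let $\chi_s$ indicate a mistake in round $s$. Since $z_s-Sw_s=(\mathbf I-\Pi)(y_s-Sw_s)$, the test in Step 5 gives

$$\frac18\sum_s\chi_s\le\sum_s\chi_s\langle b_s,y_s-Sw_s\rangle. \tag{16}$$

Let $\bar y_s$ be $y_s$ with each $\hat H_I$ replaced by $H_I$. If $i\in I'\in\mathcal P(s)$, the dyadic intervals containing both $i$ and $s$ are exactly the $\log_2(T/|I'|)$ strict ancestors of $I'$. Therefore

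$$\bar y_s=-\eta\sum_{I\ni s}\ \sum_{i\in I,\ i<s}h_i.$$

Put $V=\mathbb E\sum_I\|H_I\|^2$, which is finite by (7). We split the right side of (16) into three terms.

**The learner.** Given $S$ and everything drawn before the call to Estimate, $h_s$ has mean $\chi_sb_s$. Hence, by (7),

$$\mathbb E\sum_s\chi_s\langle b_s,\bar y_s\rangle=-\frac\eta2\,\mathbb E\sum_I\Big(\|H_I\|^2-\sum_{s\in I}\|h_s\|^2\Big)\le-\frac{\eta V}2+C\eta\ell^{10}r^2. \tag{17}$$

**The sketching error.** Each $\mathcal P(s)$ has at most $\ell$ members, with weights at most $\ell$. Each $I$ belongs to $\mathcal P(s)$ for at most $|I|$ values of $s$. By (3) and Lemma 1,

$$\mathbb E\sum_s\|y_s-\bar y_s\|_{A^{1/2}}^2\le\eta^2\ell^3\sum_I|I|\,\frac{3\operatorname{tr}A^{1/2}}{|I|r}\,\mathbb E\|H_I\|^2\le C\eta^2\ell^3rV.$$

Cauchy–Schwarz and the first bound in (7) give

$$\mathbb E\sum_s\chi_s\langle b_s,y_s-\bar y_s\rangle\le C\eta\ell^{7/2}r\sqrt V. \tag{18}$$

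**The moving center.** By (F2), $\gamma(K_s)\ge e^{-(s-i)}\gamma(K_i)$ for $i\le s$. Then (F3) gives $\|w_s-w_i\|^2\le2(s-i)/r$.

For an interval $I$ with parent $I^+$, put $D_I=w_{\min I}-w_{\min I^+}$. For the root, put $D_I=0$. Since $w_0=0$,

$$w_s=\sum_{I\ni s}D_I,\qquad\sum_I\|D_I\|^2\le2\ell T/r\le4\ell^{14}.$$

Let $\beta_I=\sum_{s\in I}\chi_sb_s$, which lies in $\mathcal W$. On every sample path,

$$-\sum_s\chi_s\langle b_s,Sw_s\rangle=-\sum_I\langle\beta_I,P_{\mathcal W}SD_I\rangle\le2\ell^7\|P_{\mathcal W}S\|\Big(\sum_I\|\beta_I\|^2\Big)^{1/2}.$$

Each $H_I-\beta_I$ is a sum of martingale differences, so (7) gives $\mathbb E\sum_I\|H_I-\beta_I\|^2\le C\ell^{10}r^2$. With (8) and Cauchy–Schwarz,

$$-\mathbb E\sum_s\chi_s\langle b_s,Sw_s\rangle\le C\ell^7\big(\sqrt V+\ell^5r\big). \tag{19}$$

Add (17)–(19), substitute $\eta=\ell^2/r$, and maximize over $V$:

$$\frac18\,\mathbb E\sum_s\chi_s\le-\frac{\ell^2V}{2r}+C\ell^7\sqrt V+C\ell^{12}r\le C\ell^{12}r\le\frac{CT}\ell.$$

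This proves the lemma. ∎

### E. Proof of Theorem 2

Take $\mu=1$ and $\theta_{\rm in}=0$. Since $B$ is known, probes carry no information.

**Reduction to one block.** First let $f(\theta)=\|\theta-\theta^*\|^2/2$ with $\theta^*$ standard Gaussian. Fewer than $d$ queries leave one coordinate of $\theta^*$ conditionally standard normal. Then $\|\theta-\theta^*\|^2\ge\|\theta^*\|^2/(1000d)$ with probability at least $0.8$. Hence $Q\ge d$.

In this proof, let $n$ maximize $n\sigma_n$, where $\sigma_n=\min\{n,\sqrt{\lambda_n}\}$. Then $N\le(1+\ln d)\,n\sigma_n$. If $\sigma_n\le C_1\ln^3(2d)$, the bound $Q\ge d$ suffices. Otherwise put

$$j=\lceil C_2n\ln n/\sigma_n\rceil.$$

Choose $C_2$ large and then $C_1$ large. Then $n$ is large and $C_2\ln n\le j\le n/10$.

**A hard testing problem.** Let $W$ be uniform on the $n\times n$ positive semidefinite matrices of trace one. This convex body has dimension $D=n(n+1)/2-1$, and

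$$\mathbb P(\lambda_{\min}(W)\ge x)=(1-nx)^D\qquad(0\le x\le1/n). \tag{20}$$

After fewer than $D$ adaptive linear measurements, $W$ is conditionally uniform on a slice of positive dimension. Every relative boundary point of that slice is singular.

Shrink the slice by the factor $1-x$ about a relative interior point $W_0$. This removes at least a fraction $x$ of its volume. Each removed point has the form $(1-x')W_1+x'W_0$ with $W_1$ singular and $x'\le x$, so its least eigenvalue is at most $x$. Thus, almost surely,

$$\mathbb P\big(\lambda_{\min}(W)\le x\mid\text{measurements and internal randomness}\big)\ge x. \tag{21}$$

**The optimizer solves linear systems.** By the Wishart density formula, $W$ has the law of $XX^\top/\|X\|_F^2$, where $X$ is standard Gaussian of size $n\times(n+1)$.

By [22], the least singular value of a standard Gaussian $m\times m'$ matrix with $m\ge m'$ is at most $t(\sqrt m-\sqrt{m'-1})$ with probability at most $(Ct)^{m-m'+1}+e^{-cm}$. Apply this to $n-j$ rows of $X$, and use interlacing and (F1). Except with probability $n^{-20}$, we have $\|W\|\le20/n$, and at most $j$ eigenvalues of $W$ lie below $\tau:=cj^2/n^3$. On this event,

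$$H:=\mathbf I+W/\tau\qquad\text{satisfies}\qquad\mathbf I\preceq H\preceq\sigma_n^2\mathbf I\preceq\lambda_n\mathbf I.$$

Quadratics with Hessian $H\oplus\mathbf I_{d-n}$ therefore satisfy (1). Each of their directional derivatives is one linear measurement of $W$.

To solve $Hx=v$, run the assumed algorithm $\mathcal O(\ln n)$ times and keep the output with the smallest residual. This takes $\mathcal O((Q+n)\ln n)$ measurements. Since $\epsilon\le(2d)^{-C}$, the error is at most $n^{-40}\|v\|$, except with probability $n^{-20}$.

**Inverse iteration.** Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times2j}$ and let $t=\lceil30\log_2n\rceil$. Use $2jt$ solves to compute an approximation $Y$ of $H^{-t}\Gamma$. Measure $Y^\top WY$. Declare "small" if some unit vector $y$ in the range of $Y$ has $y^\top Wy\le n^{-9}$, and "large" otherwise. By (20), "large" has probability at least $1/2$.

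Except with probability $n^{-11}$, all of the following hold:

- The spectral event above occurs, and $\|Y-H^{-t}\Gamma\|\le n^{-30}$.
- $\|\Gamma\|\le n$.
- The projection of $\Gamma$ onto the bottom $j$ eigenvectors of $W$ has $j$-th singular value at least $1$.

On this event, let $v_1$ be a bottom unit eigenvector of $W$. There is $x$ with $\|x\|\le1$ such that $\Gamma x-v_1$ is orthogonal to the bottom $j$ eigenvectors. The matrix $H^{-t}$ shrinks this difference by a factor of at least $2^t$. If $\lambda_{\min}(W)\le n^{-10}$, then $Yx=\beta v_1+\mathcal O(n^{-29})$ with $\beta\ge1/2$, and the test declares "small". Hence

$$\mathbb P\big(\text{“large” and }\lambda_{\min}(W)\le n^{-10}\big)\le n^{-11}.$$

If the test used fewer than $D$ measurements, (21) would make this probability at least $n^{-10}/2$. Therefore

$$Cj(Q+n)\ln^2n+4j^2\ge D\ge n^2/2.$$

Since $j\le n/10$ and $Q\ge d\ge n$, we conclude that $Q\ge c\,n\sigma_n/\ln^3n\ge cN/\ln^4(2d)$. ∎
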